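\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Greedy Solution of Ill-Posed Problems:\\ Necessary and Sufficient Conditions for Exact Recovery from Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tropp's exact recovery condition decides whether the orthogonal matching pursuit (OMP) finds a given support from exact data. Its extensions to noisy data by Denis, Lorenz and Trede and by Cai and Wang are only sufficient. For a given operator, support and noise vector we derive a condition which follows from both of them. It is also necessary under the diagonal dominance assumed by Denis, Lorenz and Trede, and whenever all subsets of the support are recoverable from exact data. Checking it is coNP-hard. If small coefficients are admitted besides the significant ones, the criterion becomes an explicit inequality. This inequality is necessary and sufficient for every dictionary, both for OMP and for orthogonal least squares.

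For Gaussian peaks of width $\sigma\to\infty$ on the integer grid, as in mass spectrometry, we show that OMP has the resolution limit $(2+o(1))\sigma\sqrt{\log\sigma}$. Beyond this limit it tolerates a relative noise level $(1+o(1))/(\sqrt8\sigma)$, which no method can improve. The earlier conditions certify at most $1/(8\sigma^2)$. For exponentially decaying pulses we obtain exact thresholds without any separation.
\end{abstract}

\section{Introduction}

Let $K:B\to H$ be a bounded, injective, linear operator from a Banach space to a real Hilbert space, and let $\{e_i\}$ be a finite or countable dictionary in $B$. We want to solve $Ku=v$ for a sparse source $u=\sum_{i\in I}\alpha_ie_i$, $|I|=N$, when only $v^\eps=v+\eta$ with $\norm{\eta}\le\eps$ is observed. With the unit-normed atoms $d_i:=Ke_i/\norm{Ke_i}$ and the amplitudes $x_i:=\alpha_i\norm{Ke_i}$ the data read
\[
 v^\eps=\sum_{i\in I}x_id_i+\eta .
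\]
For a finite index set $J$ let $Q_J$ be the orthogonal projection onto $\{d_i\mid i\in J\}^\perp$. The orthogonal matching pursuit (OMP) \cite{Pati} starts from $I^0=\emptyset$, $r^0=v^\eps$ and iterates
\[
 i_k\in\operatorname*{argmax}_i|\ip{r^{k-1}}{d_i}|,\qquad
 I^k=I^{k-1}\cup\{i_k\},\qquad r^k=Q_{I^k}v^\eps .
\]
The \emph{discrepancy principle} stops at the first $k\ge0$ with $\norm{r^k}\le\eps$. Orthogonal least squares (OLS) differs only in that it maximizes $|\ip{r^{k-1}}{d_i}|/\norm{Q_{I^{k-1}}d_i}$, where $0/0:=0$.

In \cite{Tropp04} Tropp characterizes the supports which OMP recovers from exact data. For noisy data there are guarantees in terms of the coherence \cite{DET,HDS,AKN}, the cumulative coherence \cite{AG} and restricted isometry constants \cite{Wen}. Where these are known to be tight, this means that some dictionary with the given constants is bad. For a smoothing operator $K$ they usually do not apply, because neighboring atoms are almost parallel. For this reason Denis, Lorenz and Trede \cite{DLT} extend Tropp's support-dependent condition itself to noisy data. Cai and Wang \cite{CW} and, for random noise, Zhang \cite{Zhang} give conditions of the same kind which use the smallest eigenvalue of the Gram matrix. Sufficient conditions for OLS can be found in \cite{HDS,HV,AG}, and a recent one for OMP with highly coherent dictionaries in \cite{MMRT}. None of these results determines how much noise a given operator and support tolerate. This is the question we answer.

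Section~\ref{sec:erc} fixes the notation and recalls the conditions to be improved. Section~\ref{sec:noise} contains the main results: theorems~\ref{thm:sharp} and~\ref{thm:explicit} for a given noise vector, and theorem~\ref{thm:level} for a given noise level. In section~\ref{sec:gauss} we return to the mass spectrometry example of \cite{DLT} and find its resolution limit and noise tolerance. Section~\ref{sec:exp} treats a deconvolution problem in which diagonal dominance fails.

\section{Exact Recovery Conditions}\label{sec:erc}

Throughout, $I$ is finite, neither $I$ nor its complement is empty, and the atoms $d_i$, $i\in I$, are linearly independent. We write $D_Ix:=\sum_{i\in I}x_id_i$ and $G:=D_I^*D_I$. The unit vectors of $\R^I$ are denoted by $\chi_i$, and $P_S$ is the coordinate projection onto $S\subset I$. We put $h_i:=G^{-1}\chi_i$ and $h_{ii}:=\ip{h_i}{\chi_i}=\norm{D_Ih_i}^2$. An atom with index $j\notin I$ splits orthogonally as
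\[
 d_j=D_Ia_j+w_j,\qquad a_j:=G^{-1}D_I^*d_j=D_I^\dagger d_j .
\]
Further,
\[
 \theta_j:=\norm{a_j}_1,\qquad \theta:=\sup_{j\notin I}\theta_j,\qquad
 \gamma:=\max_{i\in I}\sum_{l\in I\setminus\{i\}}|\ip{d_i}{d_l}| .
\]
If $\gamma<1$, the Neumann series bounds the norm of $G^{-1}$ on $\ell^1$ and on $\ell^\infty$ by $1/(1-\gamma)$. We say that $I$ fulfills the \emph{exact recovery condition} (ERC) of \cite{Tropp04} if $\theta_j<1$ for all $j\notin I$.

A step of OMP or OLS is \emph{correct} if every index outside $I$ scores strictly less than the best index in $I$. As usual, ties thus count as errors. For OMP with residual $r$ correctness means
\[
 |\ip{r}{d_j}|<\norm{D_I^*r}_\infty\qquad\text{for all }j\notin I .
\]
A correct step selects a new element of $I$.

\begin{definition}
Let $\eta\in H$ and $m>0$. An algorithm \emph{recovers $I$ at level $m$} if its first $N$ steps on the data $D_Ix+\eta$ are correct for every $x$ with $\min_{i\in I}|x_i|\ge m$. It does so \emph{stably} if, for every $x\in\R^I$, its steps are correct as long as some index with $|x_i|\ge m$ has not been selected.
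\end{definition}

Stable recovery implies recovery. It corresponds to the detection of significant components studied in \cite{CW,MMRT}. The two results closest to ours are the following.

\begin{theorem}[Denis, Lorenz and Trede {\cite[theorem 3.1]{DLT}}]\label{thm:dlt}
Let $\sup_i|\ip{\eta}{d_i}|\le\nu$. If $\gamma<1$ and
\begin{equation}\label{eq:dlt}
 \theta<1-\frac{2\nu}{m(1-\gamma)},
\end{equation}
then OMP recovers $I$ at level $m$.
\end{theorem}

\begin{theorem}[Cai and Wang \cite{CW}]\label{thm:cw}
Let $\norm\eta\le\eps$, $\min_i|x_i|\ge m$, and let $\lambda$ be the smallest eigenvalue of $G$. If
\begin{equation}\label{eq:cw}
 \theta<1-\frac{2\eps}{m\lambda},
\end{equation}
then OMP with the discrepancy principle returns $I$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:dlt} has to be read as a statement on the first $N$ selections. For orthonormal atoms, $N=9$, $x_i=1$, $\eta=-\frac14\sum_{i\in I}d_i$ and $\eps=\frac34$, condition \eqref{eq:dlt} holds but the discrepancy principle stops after eight steps. We therefore treat selection first and stopping afterwards.
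\end{remark}

An error in a late step matters only if OMP can get there. Soussen et al.\ \cite{SGIH} call this reachability and show that it may fail. We use their device of amplitudes on separated scales under the hypothesis
\begin{equation}\label{eq:R}
 \gamma<1,\quad\text{or every nonempty subset of $I$ fulfills the ERC.}\tag{R}
\end{equation}

\begin{lemma}\label{lem:reach}
Assume \eqref{eq:R}. Let $J\subsetneq I$, $\eta$, $m$ and the amplitudes $x_i$, $i\in I\setminus J$, be given. Then there are amplitudes $x_l\ge m$, $l\in J$, such that the first $|J|$ steps of OMP on $D_Ix+\eta$, if they are correct, select exactly $J$.
\end{lemma}

\begin{proof}
We claim that for $L\subset I$ and distinct $l,i\in I\setminus L$
\begin{equation}\label{eq:pivot}
 |\ip{Q_Ld_l}{d_i}|<\ip{Q_Ld_l}{d_l}.
\end{equation}
The quotient $\ip{Q_Ld_l}{d_i}/\ip{Q_Ld_l}{d_l}$ is the coefficient of $d_l$ in the projection of $d_i$ onto the span of the atoms indexed by $L\cup\{l\}$. Hence the ERC for $L\cup\{l\}$ gives \eqref{eq:pivot}. For $\gamma<1$ the claim reflects the classical fact that Schur complements inherit diagonal dominance. Write $Q_Ld_l=D_Iy$, where $y_l=1$ and $\supp y\subset L\cup\{l\}$, and let $E:=G-\mathrm{Id}$. Then $Ey=-y$ on $L$ and $\norm{Ey}_1<\norm y_1=1+\norm{P_Ly}_1$. Thus $|(Ey)_i|+|(Ey)_l|<1$, and $|(Gy)_i|=|(Ey)_i|<1+(Ey)_l=(Gy)_l$, which is \eqref{eq:pivot}.

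Now let $J=\{l_1,\dots,l_k\}$ and $L_n:=\{l_1,\dots,l_{n-1}\}$. The vector $Q_{L_n}(D_Ix+\eta)$ does not depend on the amplitudes on $L_n$. For $n=k,k-1,\dots,1$ we can therefore use \eqref{eq:pivot} to choose $x_{l_n}\ge m$ so large that $l_n$ is the only index in $I$ with maximal correlation to this vector.
\end{proof}

\section{Exact Recovery in the Presence of Noise}\label{sec:noise}

The noise enters the selection only through
\[
 \delta:=G^{-1}D_I^*\eta\in\R^I\qquad\text{and}\qquad \xi_j:=\ip{\eta}{w_j},\quad j\notin I .
\]
Indeed, for every vector $r=D_Iz+\eta$ we have
\begin{equation}\label{eq:basic}
 c:=D_I^*r=G(z+\delta),\qquad \ip{r}{d_j}=\ip{a_j}{c}+\xi_j .
\end{equation}
This splitting is familiar from $\ell^1$-regularization \cite{Fuchs,Tropp06}. The usual next step is to estimate $\ip{a_j}{c}$ and $\xi_j$ separately. We use the unselected amplitudes to write $\xi_j$ as a linear function of $c$ instead, and this loses nothing.

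For a sign pattern $s\in\{-1,0,1\}^I\setminus\{0\}$ we always write $S:=\supp s$. We denote by $F_s$ the convex hull of $\{s_i\chi_i\mid i\in S\}$, which is a face of the $\ell^1$ unit ball.

\begin{theorem}[Sharp ERC in the Presence of Noise]\label{thm:sharp}
Let $I$ fulfill the ERC, and let $\eta\in H$ and $m>0$. Suppose that for every $j\notin I$ and every sign pattern $s$ there is $p\in F_s$ with
\begin{equation}\label{eq:sharp}
 \big\|P_S\big[(m+\ip p\delta)\,a_j+\xi_j\,G^{-1}p\big]\big\|_1<m+\ip p\delta .
\end{equation}
Then OMP recovers $I$ at level $m$. Under \eqref{eq:R}, in particular for $\gamma<1$, this condition is also necessary.
\end{theorem}

\begin{proof}
Let $\min_i|x_i|\ge m$ and assume that $J\subsetneq I$ has been selected. The residual is $r=D_Iz+\eta$ with $z=x$ on $S:=I\setminus J$, and $c=D_I^*r$ vanishes on $J$. Fix $j\notin I$, let $s$ be the sign pattern of $P_Sx$ and take $p$ from \eqref{eq:sharp}. Then $M:=m+\ip p\delta>0$, and by \eqref{eq:basic}
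\[
 M':=\ip{G^{-1}p}{c}=\ip{p}{z+\delta}\ge M .
\]
In particular $c\ne0$, and
\begin{equation}\label{eq:b}
 \ip r{d_j}=\ip{b}{c}\qquad\text{with}\qquad
 b:=a_j+\frac{\xi_j}{M'}\,G^{-1}p .
\end{equation}
The vector $P_Sb$ is a convex combination of $P_Sa_j$ and $P_S(a_j+\xi_jG^{-1}p/M)$. Both have $\ell^1$-norm less than one. Since $c=P_Sc$, we get $|\ip r{d_j}|<\norm c_\infty$. So the step is correct, and sufficiency follows by induction.

For the converse suppose that, for some $j$ and $s$, no $p\in F_s$ satisfies \eqref{eq:sharp}. Let $Y_S:=\{y\in[-1,1]^I\mid\supp y\subset S\}$ and
\[
 \Phi(p,y):=\xi_j\ip{p}{G^{-1}y}-(m+\ip p\delta)(1-\ip{a_j}y).
\]
The assumption says that $\max_{y\in Y_S}\Phi(p,y)\ge0$ for all $p\in F_s$. The function $\Phi$ is affine in each variable and both sets are compact and convex. By the minimax theorem \cite{Sion} there is a single $y\in Y_S$ with $\Phi(p,y)\ge0$ for all $p\in F_s$. The ERC gives $1-\ip{a_j}y>0$, and we define
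\begin{equation}\label{eq:bad}
 c:=\frac{\xi_j\,y}{1-\ip{a_j}y},\qquad z:=G^{-1}c-\delta,\qquad r:=D_Iz+\eta .
\end{equation}
Taking $p=s_i\chi_i$ shows $s_iz_i\ge m$ for all $i\in S$. By \eqref{eq:basic} we have $D_I^*r=c$ and
\begin{equation}\label{eq:err}
 |\ip r{d_j}|=\frac{|\xi_j|}{1-\ip{a_j}y}\ge\norm c_\infty .
\end{equation}
As $c$ vanishes on $J:=I\setminus S$, we have $r=Q_J(D_Ix+\eta)$ for every $x$ which agrees with $z$ on $S$. Choose the remaining amplitudes by lemma~\ref{lem:reach}. Then $\min_i|x_i|\ge m$, and either one of the first $|J|$ steps is not correct, or OMP arrives at $r$ and errs in step $|J|+1\le N$.
\end{proof}

For stable recovery only the vertices of the $\ell^1$ ball are needed. Neither the ERC nor \eqref{eq:R} has to be assumed.

\begin{theorem}[Explicit ERC in the Presence of Noise]\label{thm:explicit}
For $\eta\in H$ and $m>0$ the following are equivalent.
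\begin{enumerate}
\item[(i)] OMP recovers $I$ stably at level $m$.
\item[(ii)] OLS recovers $I$ stably at level $m$.
\item[(iii)] For all $i\in I$, $j\notin I$ and $\varsigma=\pm1$,
\begin{equation}\label{eq:explicit}
 \norm{(m+\varsigma\delta_i)\,a_j+\varsigma\xi_j\,h_i}_1<m+\varsigma\delta_i .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (iii). Adding the inequalities for the two signs gives the ERC. Let $J\subset I$ have been selected, let $i\in I\setminus J$ satisfy $|x_i|\ge m$, and fix $j\notin I$. The argument leading to \eqref{eq:b}, with $p=\operatorname{sign}(x_i)\chi_i$, gives $c\ne0$ and $\ip r{d_j}=\ip bc$, where $b=a_j+th_i$ for some $t\in\R$. Since \eqref{eq:explicit} contains no projection, convexity now yields $\norm b_1<1$. This proves (i).

For (ii) note that $D_I^*(d_j-D_Ib)=-t\chi_i$ vanishes on $J$. With $\Pi:=\mathrm{Id}-Q_J$ this means $\Pi d_j=\sum_{l\in I}b_l\Pi d_l$. The planar vector
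\[
 (V_1,V_2):=\sum_{l\in I}|b_l|\,\big(\norm{\Pi d_l},\norm{Q_Jd_l}\big)
\]
has Euclidean length at most $\norm b_1<1$, and $V_1\ge\norm{\Pi d_j}$. Hence $V_2<(1-\norm{\Pi d_j}^2)^{1/2}=\norm{Q_Jd_j}$, and
\[
 |\ip r{d_j}|\le V_2\max_{l\in I\setminus J}\frac{|c_l|}{\norm{Q_Jd_l}}
 <\norm{Q_Jd_j}\max_{l\in I\setminus J}\frac{|c_l|}{\norm{Q_Jd_l}} .
\]
So the OLS step is correct.

Now let \eqref{eq:explicit} fail. Then some $y\in\{-1,1\}^I$ satisfies
\[
 \varsigma\xi_j\ip{h_i}y\ge(m+\varsigma\delta_i)(1-\ip{a_j}y).
\]
If $\ip{a_j}y<1$, take $x:=z$ from \eqref{eq:bad}. Then $\varsigma x_i\ge m$, and by \eqref{eq:err} the first step is not correct. If $\ip{a_j}y\ge1$, take $x:=tG^{-1}y-\delta$ with $t\xi_j\ge0$ and $|t|$ so large that $\norm x_\infty\ge m$. Then \eqref{eq:basic} gives $|\ip{v^\eps}{d_j}|\ge|t|=\norm{D_I^*v^\eps}_\infty$, and again the first step is not correct. OMP and OLS share their first step, so (i) and (ii) both fail.
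\end{proof}

For $\eta=0$ condition \eqref{eq:explicit} is the ERC, and we get back the theorems of Tropp \cite{Tropp04} for OMP and of Soussen et al.\ \cite{SGIH} for OLS.

In practice one knows only a bound on the noise. We begin with the bound used in theorem~\ref{thm:dlt}.

\begin{proposition}\label{prop:corr}
Let $\nu>0$. If
\begin{equation}\label{eq:corr}
 \Big\|a_j\pm\frac{2\nu}{m}\,h_i\Big\|_1<1\qquad\text{for all }i\in I,\ j\notin I\text{ and both signs},
\end{equation}
then OMP and OLS recover $I$ stably at level $m$ for every $\eta$ with $\sup_l|\ip\eta{d_l}|\le\nu$. If the atoms have a biorthogonal system, the converse holds too.
\end{proposition}

\begin{proof}
By theorem~\ref{thm:explicit} it is enough to consider OMP. Let $r=D_Iz+\eta$ with $|z_i|\ge m$, and put $g:=Gz\neq0$. Since $\ip{h_i}g=z_i$, condition \eqref{eq:corr} gives $|\ip{a_j}g|+2\nu<\norm g_\infty$. Therefore
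\[
 |\ip r{d_j}|\le|\ip{a_j}g|+\nu<\norm g_\infty-\nu\le\norm{D_I^*r}_\infty .
\]
Conversely, stable recovery for $\eta=0$ implies the ERC. Suppose that $\ip{a_j}y+(2\nu/m)|\ip{h_i}y|\ge1$ for some $y\in\{-1,1\}^I$. Put $\Gamma:=2\nu/(1-\ip{a_j}y)>\nu$ and $x:=\Gamma G^{-1}y$, so that $|x_i|\ge m$. Choose $\eta$ with $D_I^*\eta=-\nu y$, $\ip\eta{d_j}=\nu$ and all other correlations zero. Then $\ip{v^\eps}{d_j}=\Gamma-\nu=\norm{D_I^*v^\eps}_\infty$, and the first step is not correct.
\end{proof}

Next we turn to the bound $\norm\eta\le\eps$, $\eps>0$, and include the stopping rule. We say that OMP \emph{succeeds at $(m,\eps)$} if, whenever $\min_i|x_i|\ge m$ and $\norm\eta\le\eps$, it makes $N$ correct steps and the discrepancy principle stops exactly then. It \emph{succeeds stably} if, for all $x\in\R^I$ and $\norm\eta\le\eps$, it neither errs nor stops while an index with $|x_i|\ge m$ is unselected. Stable success implies success, since $\norm{Q_I\eta}\le\eps$.

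Under the ERC we define, for $g\in\R^I$,
\[
 T_{j,S}(g):=\max_{y\in Y_S}\frac{\ip gy}{1-\ip{a_j}y}.
\]
This function is nonnegative, convex and positively homogeneous, and the definition shows
\begin{equation}\label{eq:T}
 T_{j,S}(g)<t\iff\norm{P_S(g+ta_j)}_1<t,\qquad
 T_{j,S}(g)\le\frac{\norm{P_Sg}_1}{1-\theta_j}.
\end{equation}
Thus $T_{j,S}(g)$ is the root of a piecewise linear equation in one variable.

\begin{theorem}[Exact Noise Tolerance]\label{thm:level}
Let $I$ fulfill the ERC and consider the conditions
\begin{align}
 (m/\eps)^2&>4h_{ii}&&\text{for all }i\in I,\label{eq:A}\\
 (m/\eps)^2&>\min_{p\in F_s}\big[\ip p{G^{-1}p}+\norm{w_j}^2\,T_{j,S}(G^{-1}p)^2\big]&&\text{for all }s\text{ and }j\notin I,\label{eq:B}\\
 (m/\eps)^2&>h_{ii}+\norm{w_j}^2\,T_{j,I}(\pm h_i)^2&&\text{for all }i\in I,\ j\notin I,\ \pm.\label{eq:C}
\end{align}
\begin{enumerate}
\item[(a)] OMP succeeds at $(m,\eps)$ if \eqref{eq:A} and \eqref{eq:B} hold. Under \eqref{eq:R} both are necessary.
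\item[(b)] OMP succeeds stably at $(m,\eps)$ if and only if \eqref{eq:A} and \eqref{eq:C} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:T}, inequality \eqref{eq:sharp} reads $f(\eta,p):=T_{j,S}(\xi_jG^{-1}p)-\ip p\delta<m$. This is invariant under $(\eta,s,p)\mapsto(-\eta,-s,-p)$. For fixed $j$ we may thus restrict to $\xi_j\ge0$, where
\[
 f(\eta,p)=\big\langle\eta,\;T_{j,S}(G^{-1}p)\,w_j-D_IG^{-1}p\big\rangle .
\]
We may also assume that $\eta$ lies in the span of $d_j$ and the atoms of $I$, so that it ranges over a compact half ball. There $f$ is continuous, linear in $\eta$ and convex in $p$, and hence $\max_\eta\min_pf=\min_p\max_\eta f$ by \cite{Sion}. The second argument of the inner product has nonnegative correlation with $w_j$, so $\max_\eta f$ is $\eps$ times its norm. Its squared norm is the bracket in \eqref{eq:B}, because $D_I^*w_j=0$. Hence \eqref{eq:B} holds if and only if the condition of theorem~\ref{thm:sharp} holds for all $\norm\eta\le\eps$. The same computation with $p=\pm\chi_i$ and $I$ in place of $S$ shows that \eqref{eq:C} holds if and only if \eqref{eq:explicit} holds for all $\norm\eta\le\eps$.

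It remains to treat early stopping. If a residual $r=D_Iz+\eta$ with $|z_i|\ge m$ has norm at most $\eps$, then
\[
 m\le|\ip{D_Iz}{D_Ih_i}|\le2\eps\sqrt{h_{ii}},
\]
which \eqref{eq:A} excludes. Conversely, let $m\le2\eps\sqrt{h_{ii}}$. Put $z:=mh_i/h_{ii}$ and $\eta:=-\frac12D_Iz$. Then $z_i=m$, and both $\eta$ and $r:=D_Iz+\eta$ have norm at most $\eps$. For $x=z$ the algorithm stops at once, which completes (b). Moreover $r=Q_{I\setminus\{i\}}(D_Ix+\eta)$ whenever $x_i=m$. Under \eqref{eq:R}, lemma~\ref{lem:reach} gives such an $x$ with $\min_l|x_l|\ge m$ for which OMP errs or stops after at most $N-1$ steps. This completes (a).
\end{proof}

\begin{remark}[Comparison]
Since $\norm{h_i}_1\le1/(1-\gamma)$, condition \eqref{eq:dlt} implies \eqref{eq:corr}. So does the condition $\theta+(2\nu/m)\max_i\norm{h_i}_1<1$, which Lorenz, Schiffler and Trede \cite{LST} obtain for $\ell^1$-regularization. The amplitude bound in \cite[theorem 1.2]{MMRT} implies the Neumann condition
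\begin{equation}\label{eq:oldneumann}
 \gamma+\sup_{j\notin I}\sum_{l\in I}|\ip{d_j}{d_l}|<1-\frac{2\nu}m
\end{equation}
of \cite{DLT}, and thereby \eqref{eq:dlt}. To obtain theorem~\ref{thm:cw}, take $p=s/|S|$. Then $\ip p{G^{-1}p}\le1/\lambda$ and $\norm{P_SG^{-1}p}_1\le|S|^{1/2}\norm p_2/\lambda=1/\lambda$. As $h_{ii}\le1/\lambda$, $\lambda\le1$ and $\norm{w_j}\le1$, condition \eqref{eq:cw} implies \eqref{eq:A} and \eqref{eq:B}. Section~\ref{sec:gauss} shows that the gain in admissible noise level is unbounded.
\end{remark}

\begin{remark}[Families of supports]
Consider a family of supports which is closed under taking nonempty subsets, for instance all supports of size at most $N$, or all with a given minimal distance. Suppose that $\theta_j\ge1$ for a member $I$, and choose $y\in\{-1,1\}^I$ with $\ip{a_j}y=\theta_j$. A large multiple of $G^{-1}y$ has its support in the family and causes an error in the first step without noise. Success on the whole family therefore forces the ERC and \eqref{eq:R}. Consequently, \emph{OMP succeeds at $(m,\eps)$ on such a family if and only if each member fulfills the ERC, \eqref{eq:A} and \eqref{eq:B}}, whatever the size of $\gamma$.
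\end{remark}

Theorem~\ref{thm:sharp} involves exponentially many sign patterns. Unless $\mathrm P=\mathrm{NP}$, no equivalent condition can be checked in polynomial time.

\begin{proposition}\label{prop:hard}
Given the rational Gram matrix of $N+1$ atoms and their rational correlations with $\eta$, it is coNP-hard to decide whether OMP recovers $I=\{1,\dots,N\}$ at level $1$. This holds even for $\gamma\le\frac15$ and $\theta=\frac34$.
\end{proposition}

\begin{proof}
For nonzero integers $t_3,\dots,t_N$ it is NP-hard to decide whether
\begin{equation}\label{eq:ternary}
 t_3+\sum_{l\ge4}s_lt_l=0\qquad\text{for some }s_l\in\{-1,0,1\}.
\end{equation}
This follows by a standard digit construction from the partition problem \cite{Karp}, which asks whether $\sum_k\pm b_k=0$ is solvable for given positive integers $b_k$. With $M:=1+2\sum_kb_k$, take $t_3:=-M\sum_k5^k$ and the numbers $5^kM+b_k$, $5^kM-b_k$, with coefficients $s_k',s_k''$. Equation \eqref{eq:ternary} becomes $M\sum_k5^k(s_k'+s_k''-1)+\sum_k(s_k'-s_k'')b_k=0$. The second sum has modulus less than $M$, so both sums must vanish. The first does so exactly if $s_k'+s_k''=1$ for all $k$, which leaves the choices $s_k'-s_k''=\pm1$.

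Let $G$ be symmetric with unit diagonal, $G_{1l}=-G_{2l}=t_l/(10\sum_k|t_k|)$ for $l\ge3$, and all other entries zero. Then $\gamma\le\frac15$. Add the unit-normed atom $d_0=\frac14(d_1+d_2+d_3)+w_0$ with $D_I^*w_0=0$, and let $\eta$ be the multiple of $w_0$ with $\xi_0=\frac14$. Then $\delta=0$. By \eqref{eq:basic} and lemma~\ref{lem:reach}, recovery fails if and only if there are $S\ne\emptyset$ and $z$ with $|z_i|\ge1$ on $S$ such that $c=Gz$ vanishes outside $S$ and
\[
 |c_1+c_2+c_3+1|\ge4\norm c_\infty .
\]
A solution of \eqref{eq:ternary} gives such a vector, namely $z=c=(1,1,1,s_4,\dots,s_N)$ with $S=\supp z$.

Conversely, the last inequality implies $\norm c_\infty\le1$, while $\norm c_\infty\ge\frac45\norm z_\infty\ge\frac45$. Hence $c_1+c_2+c_3\ge\frac{11}5$, so $c_1,c_2,c_3>0$ and $1,2,3\in S$. From $\norm{c-z}_\infty\le\frac15\norm z_\infty\le\frac14$ we get $z_1,z_2,z_3\ge1$. Now $z_1+z_2=c_1+c_2\le2$ forces $z_1=z_2=c_1=c_2=1$. It follows that $\sum_{l\ge3}t_lz_l=0$ and that $z_l=c_l$ for $l\ge3$. Thus $z_l\in\{-1,0,1\}$ and $z_3=1$, which solves \eqref{eq:ternary}.
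\end{proof}

For small $\gamma$, however, little is lost by using the explicit conditions.

\begin{proposition}\label{prop:nec}
Let $I$ fulfill the ERC and $\gamma<\frac12$. If OMP succeeds at $(m,\eps)$, then
\begin{equation}\label{eq:nec}
 \frac m\eps>\frac{1-2\gamma}{1-\gamma}\cdot\frac{\norm{w_j}}{1-\theta_j}\qquad\text{for all }j\notin I,
\end{equation}
and \eqref{eq:A} and \eqref{eq:C} hold with $m$ replaced by $m\,(\frac14+(1-2\gamma)^{-2})^{1/2}$.
\end{proposition}

\begin{proof}
We may assume $w_j\ne0$. Take $\eta=\eps w_j/\norm{w_j}$ and $y\in\{-1,1\}^I$ with $\ip{a_j}y=\theta_j$. By \eqref{eq:bad} and \eqref{eq:err} the first step is not correct for $x=\eps\norm{w_j}G^{-1}y/(1-\theta_j)$, so $\min_i|x_i|<m$. Together with $\norm{G^{-1}y-y}_\infty\le\gamma/(1-\gamma)$ this gives \eqref{eq:nec}. By \eqref{eq:T} we conclude $\eps\norm{w_j}T_{j,I}(\pm h_i)<m/(1-2\gamma)$, and theorem~\ref{thm:level}(a) gives $\eps^2h_{ii}<m^2/4$.
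\end{proof}

Finally we give a sufficient condition which, like \eqref{eq:oldneumann}, needs only inner products of atoms. It compares each atom outside the support with a nearby atom of the support.

\begin{proposition}[Relative Neumann ERC]\label{prop:neumann}
Let $\frac12\le\mu<1$ and $\beta\ge0$. Suppose that for every $j\notin I$ there is $i(j)\in I$ such that $\mu_j:=\ip{d_j}{d_{i(j)}}$ satisfies
\begin{equation}\label{eq:beta}
 |\mu_j|\le\mu\qquad\text{and}\qquad\sum_{l\in I}\frac{|\ip{d_j-\mu_jd_{i(j)}}{d_l}|}{1-|\mu_j|}\le\beta .
\end{equation}
Then OMP succeeds stably at $(m,\eps)$ provided that
\[
 \frac\eps m<(1-\gamma-\beta)\sqrt{\frac{1-\mu}2}.
\]
\end{proposition}

\begin{proof}
Let $k:=1-\gamma-\beta\in(0,1]$ and $g_j:=D_I^*(d_j-\mu_jd_{i(j)})$. Then
\begin{equation}\label{eq:anchor}
 a_j=\mu_j\chi_{i(j)}+G^{-1}g_j,\qquad \norm{w_j}^2=1-\mu_j^2-\ip{g_j}{G^{-1}g_j}.
\end{equation}
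Hence $1-\theta_j\ge(1-|\mu_j|)k/(1-\gamma)>0$, and \eqref{eq:T} gives $T_{j,I}(\pm h_i)\le1/((1-|\mu_j|)k)$. Since $h_{ii}\le1/(1-\gamma)\le k^{-2}$, the right-hand side of \eqref{eq:C} is at most
\[
 \frac1{k^2}\Big(1+\frac{1+|\mu_j|}{1-|\mu_j|}\Big)\le\frac2{(1-\mu)k^2}<\Big(\frac m\eps\Big)^2 .
\]
As $\mu\ge\frac12$, the same bound holds for $4h_{ii}$. Theorem~\ref{thm:level}(b) applies.
\end{proof}

\section{Resolution Bounds for Mass Spectrometry}\label{sec:gauss}

\subsection*{Analysis}

In the model of \cite{DLT}, Dirac peaks at integer positions are convolved with a Gaussian of width $\sigma$. The atoms in $L^2(\R)$ are $d_i(t)=\pi^{-1/4}\sigma^{-1/2}\exp(-(t-i)^2/(2\sigma^2))$, and
\[
 \ip{d_i}{d_j}=\varphi(i-j),\qquad \varphi(t):=e^{-\tau t^2},\qquad \tau:=\frac1{4\sigma^2}.
\]
A large $\sigma$ means a fine grid and a badly conditioned problem. Let $R(\sigma,\rho)$ be the supremum of all $\eps/m$ such that OMP succeeds at $(m,\eps)$ on every finite support whose points have distance at least $\rho$.

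The data $\frac m2(d_0+d_1)$ have the same distance from $md_0$ and $md_1$. Hence no method at all identifies the support once $\eps/m$ reaches
\begin{equation}\label{eq:ident}
 \tfrac12\norm{d_0-d_1}=\sqrt{\frac{1-\varphi(1)}2}=\frac{1+o(1)}{\sqrt8\,\sigma},\qquad\sigma\to\infty .
\end{equation}

\begin{theorem}\label{thm:gauss}
Let $\sigma\to\infty$ and let $\rho=\rho(\sigma)\in\mathbb N$ satisfy $4\rho\exp(-\rho^2/(4\sigma^2))\to\kappa\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\kappa<1$, then $\displaystyle R(\sigma,\rho)=\frac{1-\kappa+o(1)}{\sqrt8\,\sigma}$.
\item[(b)] If $\kappa>1$, then for large $\sigma$ there is a signal of three peaks with distances at least $\rho$ for which the first step of OMP errs on exact data.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $q:=\varphi(\rho)$. If $\kappa<1$, then eventually $q<1/(4\rho)\le\frac14$. This forces $\rho\to\infty$ and then $q\to0$.

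\emph{Lower bound in (a).} We apply proposition~\ref{prop:neumann} with $\mu=\varphi(1)$ and with $i(j)$ a peak nearest to $j$. We have $\gamma\le2\sum_{n\ge1}q^{n^2}\to0$. After translation and reflection, $i(j)=0$ and $j=t\ge1$. A peak at $l\ne0$ contributes
\[
 \psi_l:=\varphi(l)\,\frac{|e^{2\tau tl}-1|}{e^{\tau t^2}-1}
\]
to the sum in \eqref{eq:beta}. For $l<0$ we get $\psi_l\le2|l|\varphi(l)$. For $l>0$ we have $t\le l/2$, and we use $y\le ye^{y/2}\le e^y-1\le ye^y$ for $y\ge0$. If $t\le l/4$, then $\psi_l\le2l\varphi(l)e^{2\tau tl}/t$. This bound is convex in $t$, so it is at most the larger of its values $2le^{-\tau l(l-2)}$ and $8e^{-\tau l^2/2}$ at $t=1$ and $t=l/4$. If $l/4\le t\le l/2$, then
\[
 \psi_l\le\frac{2l}t\,e^{-\tau(l^2-2tl+t^2/2)}\le8e^{-\tau l^2/8}.
\]
The $n$-th peak on either side has $|l|\ge n\rho$. Moreover $le^{-\tau l(l-2)}$ decreases for $l\ge\rho$ as soon as $2\tau\rho(\rho-1)\ge1$, which holds for large $\sigma$. Thus \eqref{eq:beta} holds for all admissible supports with
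\[
 \beta=\sum_{n\ge1}\big(4n\rho\,q^{n(n-2/\rho)}+8q^{n^2/8}\big).
\]
Here $4\rho q^{1-2/\rho}=(4\rho q)^{1-2/\rho}(4\rho)^{2/\rho}\to\kappa$. The other terms add up to at most $4\rho q\sum_{n\ge2}nq^{n-1}+8\sum_{n\ge1}q^{n^2/8}$, which tends to zero. So $\beta\to\kappa$, and the lower bound follows.

\emph{Upper bound in (a).} For $\kappa=0$ it is \eqref{eq:ident}. Now let $0<\kappa<\infty$ and $q\to0$. Then $\rho\to\infty$ and $\tau\rho^2=\log(4\rho/\kappa)+o(1)$, so $\tau\rho\to0$. Take $I=\{-\rho,0,\rho\}$, $j=1$ and $i(j)=0$ in the identities \eqref{eq:anchor}. We have $G\to\mathrm{Id}$ and
\[
 g_1=\varphi(1)\,q\,\big(e^{-2\tau\rho}-1,\;0,\;e^{2\tau\rho}-1\big)=\tfrac12\kappa\tau\,(-1,0,1)+o(\tau).
\]
Therefore
\begin{equation}\label{eq:three}
 \theta_1=1-(1-\kappa)\tau+o(\tau),\qquad\norm{w_1}^2=2\tau+o(\tau).
\end{equation}
For $\kappa<1$ the ERC holds by the first part, and \eqref{eq:nec} gives $R(\sigma,\rho)\le(1-\kappa+o(1))\sqrt{\tau/2}$.

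\emph{Proof of (b).} Fix $1<\kappa'<\kappa$ and let $\rho'$ be the largest integer with $4\rho'\varphi(\rho')\ge\kappa'$. For large $\sigma$ we have $\rho'\ge\max\{\rho,\sigma\}$ and $\tau\rho'\le\log(4\rho')/\rho'\to0$. Hence $\varphi(\rho'+1)/\varphi(\rho')\to1$, and maximality gives $4\rho'\varphi(\rho')\to\kappa'$. So \eqref{eq:three} holds with $\rho'$ and $\kappa'$, and eventually $\theta_1>1$. Choose $y\in\{-1,1\}^I$ with $\ip{a_1}y=\theta_1$ and put $x=G^{-1}y$. This vector has no zero entry for large $\sigma$, and $v=D_Ix$ satisfies $\ip v{d_1}=\theta_1>1=\norm{D_I^*v}_\infty$.
\end{proof}

\begin{remark}
For $\rho\sim C\sigma\sqrt{\log\sigma}$ we have $\kappa=\infty$ if $0<C<2$ and $\kappa=0$ if $C>2$. At $C=2$, OMP thus passes from failure on exact data to the optimal tolerance \eqref{eq:ident}, uniformly in the number of peaks and in their dynamic range. Condition \eqref{eq:oldneumann} requires $2q<1-\varphi(1)$ and hence $C\ge2\sqrt2$. The growth of the critical $\rho/\sigma$ is in line with the failure of OMP on the continuous Gaussian dictionary noted in \cite{DLT,EGSH}.
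\end{remark}

\begin{remark}
If $j\notin I$ is adjacent to a peak $i$, then $\varphi(1)=\ip{a_j}{G\chi_i}\le\theta_j$. Moreover, $\eta=\eps d_i$ requires $\nu\ge\eps$. So, for any support, \eqref{eq:dlt} and \eqref{eq:cw} cover all noise of level $\eps$ only if $\eps/m<(1-\varphi(1))/2\le1/(8\sigma^2)$. For $\kappa=0$ this is asymptotically the square of the true tolerance.
\end{remark}

\subsection*{Numerical Example}

The isotope pattern in \cite{DLT} has four peaks at distance $5$ and $\sigma=1.125$. The values $\varphi(1),\dots,\varphi(6)$ are approximately $0.82075$, $0.45379$, $0.16901$, $0.04240$, $0.00717$ and $0.00082$, so $\gamma<0.015$. Between the peaks the sum in \eqref{eq:beta} is below $0.24$ at distance one from a peak and below $0.31$ at distance two. Outside the pattern it is below $0.04$. Proposition~\ref{prop:neumann} thus guarantees exact recovery for $\eps/m\le0.2$. The conditions \eqref{eq:dlt} and \eqref{eq:cw} stop short of $0.09$, and by \eqref{eq:ident} no method reaches $0.3$.

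\section{Resolution Bounds for Exponential Decay}\label{sec:exp}

A detector with decay rate $\Delta>0$ turns a Dirac peak at $i\in\Z$ into the atom $d_i(t)=\sqrt{2\Delta}\,e^{-\Delta(t-i)}$, $t\ge i$. Then $\ip{d_i}{d_j}=e^{-\Delta|i-j|}$. Elvira et al.\ \cite{EGSH} show that for this kernel OMP recovers every support from exact data. If $e^{-\Delta}>\frac13$, long blocks of adjacent peaks have $\gamma>1$, and theorem~\ref{thm:dlt} gives no information. Our conditions can be evaluated exactly.

\begin{proposition}\label{prop:exp}
Let $C:=\coth(\Delta/2)$. OMP succeeds stably at $(m,\eps)$ on every finite $I\subset\Z$ if and only if
\[
 (m/\eps)^2>\max\{4,\,1+C^4\}\,\coth\Delta .
\]
It recovers every finite $I$ stably at level $m$ for all $\eta$ with $\sup_l|\ip\eta{d_l}|\le\nu$ if and only if $m/\nu>C(1+C^2)$.
\end{proposition}

\begin{proof}
Let $j-n_-$ and $j+n_+$ be the peaks next to $j\notin I$. Put $U_\pm:=\Delta n_\pm$ and $A_\pm:=\coth(U_\pm/2)\in[1,C]$. A missing neighbor corresponds to the limit $U_\pm=\infty$. For each $l\in I$ the function $t\mapsto e^{-\Delta|t-l|}$ solves $f''=\Delta^2f$ between the two neighbors. Its value at $j$ is therefore a fixed combination of its values at $j\pm n_\pm$, with weights $\sinh U_\mp/\sinh(U_-+U_+)$. These weights are the only nonzero entries of $a_j$. The addition theorems give
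\[
 \theta_j=\frac{A_-A_+-1}{A_-A_++1},\qquad
 \norm{w_j}^2=\frac2{\coth U_-+\coth U_+}=\frac{4A_-A_+}{(A_-+A_+)(A_-A_++1)} .
\]
Since $(A_-A_++1)/(A_-+A_+)$ is nondecreasing in $A_\pm\ge1$, we obtain
\[
 1-\theta_j\ge\frac2{1+C^2},\qquad
 \frac{\norm{w_j}^2}{(1-\theta_j)^2}=A_-A_+\,\frac{A_-A_++1}{A_-+A_+}\le C^2\coth\Delta .
\]
For $i\in I$ let $a$, $w$ and $A_\pm$ be the corresponding quantities of $d_i$ with respect to $I\setminus\{i\}$. Then $h_i=(\chi_i-a)/\norm w^2$, so
\[
 h_{ii}=\norm w^{-2}\le\coth\Delta,\qquad\norm{h_i}_1=\tfrac12(A_-+A_+)\le C .
\]
By \eqref{eq:T}, the first condition of the proposition implies \eqref{eq:A} and \eqref{eq:C}, and the second implies \eqref{eq:corr}.

For $I=\{-1,1,2,3,4\}$, $j=0$ and $i=3$ all four bounds are attained. The vectors $a_0$ and $h_3$ have disjoint supports, so their $\ell^1$-norms add and $T_{0,I}(h_3)=\norm{h_3}_1/(1-\theta_0)$. Necessity now follows from theorem~\ref{thm:level}(b) and proposition~\ref{prop:corr}. The latter applies because, by the formula for $a_j$, the nonzero vector $Q_{\{l-1,l+1\}}d_l$ is orthogonal to all atoms except $d_l$.
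\end{proof}

As $\Delta\to0$, the exact threshold for $m/\eps$ behaves like $4\Delta^{-5/2}$. For comparison, a long block with one hole has $1-\theta=2/(1+C^2)$ and $\lambda$ close to $1/C$, so \eqref{eq:cw} asks for about $8\Delta^{-3}$.

\section{Conclusion and Future Prospects}

We have replaced the sufficient condition of \cite{DLT} by one which, under the same diagonal dominance, is necessary and sufficient for each single noise vector. Stable recovery is characterized by an explicit inequality for all dictionaries. In Gaussian deconvolution the new conditions change the order of the admissible noise level and show that OMP is asymptotically optimal beyond its resolution limit.

Some questions remain open. For a single support which violates \eqref{eq:R}, we have proved only the sufficiency in theorem~\ref{thm:sharp}. Theorem~\ref{thm:gauss} is asymptotic, and we do not know the worst support for fixed $\sigma$ and $\rho$. Finally, it would be useful to apply proposition~\ref{prop:neumann} to the holography example of \cite{DLT}. This calls for rigorous bounds on differences of Fresnel correlations.

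\begin{thebibliography}{99}
\bibitem{AG} S.~Ament and C.~Gomes. Sparse Bayesian learning via stepwise regression. arXiv:2106.06095, 2021.
\bibitem{AKN} C.~Amiraz, R.~Krauthgamer and B.~Nadler. Tight recovery guarantees for orthogonal matching pursuit under Gaussian noise. arXiv:1905.12347, 2019.
\bibitem{CW} T.~T.~Cai and L.~Wang. Orthogonal matching pursuit for sparse signal recovery with noise. \emph{IEEE Trans. Inform. Theory}, 57:4680--4688, 2011.
\bibitem{DLT} L.~Denis, D.~A.~Lorenz and D.~Trede. Greedy solution of ill-posed problems: error bounds and exact inversion. arXiv:0904.0154, 2009.
\bibitem{DET} D.~L.~Donoho, M.~Elad and V.~N.~Temlyakov. Stable recovery of sparse overcomplete representations in the presence of noise. \emph{IEEE Trans. Inform. Theory}, 52:6--18, 2006.
\bibitem{EGSH} C.~Elvira, R.~Gribonval, C.~Soussen and C.~Herzet. When does OMP achieve exact recovery with continuous dictionaries? arXiv:1904.06311, 2019.
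\bibitem{Fuchs} J.-J.~Fuchs. Recovery of exact sparse representations in the presence of bounded noise. \emph{IEEE Trans. Inform. Theory}, 51:3601--3608, 2005.
\bibitem{HV} A.~Hashemi and H.~Vikalo. Sparse recovery via orthogonal least-squares under presence of noise. arXiv:1608.02554, 2016.
\bibitem{HDS} C.~Herzet, A.~Dr\'emeau and C.~Soussen. Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay. arXiv:1401.7533, 2014.
\bibitem{Karp} R.~M.~Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.
\bibitem{LST} D.~A.~Lorenz, S.~Schiffler and D.~Trede. Beyond convergence rates: exact recovery with Tikhonov regularization with sparsity constraints. arXiv:1001.3276, 2010.
\bibitem{MMRT} M.~Makurin, Yu.~Malykhin, K.~Ryutin and V.~Temlyakov. Some theoretical and practical results on noisy signals recovery. arXiv:2609.11765, 2026.
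\bibitem{Pati} Y.~C.~Pati, R.~Rezaiifar and P.~S.~Krishnaprasad. Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition. In \emph{Proc. 27th Asilomar Conf. on Signals, Systems and Computers}, pages 40--44, 1993.
\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.
\bibitem{SGIH} C.~Soussen, R.~Gribonval, J.~Idier and C.~Herzet. Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares. arXiv:1111.0522, 2011.
\bibitem{Tropp04} J.~A.~Tropp. Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inform. Theory}, 50:2231--2242, 2004.
\bibitem{Tropp06} J.~A.~Tropp. Just relax: convex programming methods for identifying sparse signals in noise. \emph{IEEE Trans. Inform. Theory}, 52:1030--1051, 2006.
\bibitem{Wen} J.~Wen, Z.~Zhou, J.~Wang, X.~Tang and Q.~Mo. A sharp condition for exact support recovery with orthogonal matching pursuit. arXiv:1512.07248, 2015.
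\bibitem{Zhang} T.~Zhang. On the consistency of feature selection using greedy least squares regression. \emph{J. Mach. Learn. Res.}, 10:555--568, 2009.
\end{thebibliography}

\end{document}
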